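# Exact Conditions for Convergence Control by Gradient-Free Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free kernel Stein discrepancy assesses an approximation to a target $p$ using values of $p$ and derivatives of an auxiliary density $q$. The existing guarantee that it controls weak convergence requires $q$ to have Gaussian-like tails and $p/q$ to be continuous and bounded. This excludes every heavy-tailed target, and it can exclude the recommended Laplace approximation. This paper replaces that sufficient condition by a necessary and sufficient one. For every inverse multi-quadric kernel, control holds exactly when $p$ is almost everywhere continuous and a weighted form of $p/q$ is square integrable with respect to *capacity*. An exact criterion is also obtained for heavy-tailed $q$, and a computable rescaling is shown to restore control for targets with a Gaussian envelope, even when $q$ is much lighter than $p$. Consequences for importance sampling and for moments are derived.

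## 1 Introduction

Stein discrepancies (Gorham and Mackey, 2015) compare a distribution with a target whose normalising constant is unknown. Their kernel versions have a closed form (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) and are widely used for posterior approximation; see Liu et al. (2026) for a survey. Minimising a discrepancy is justified by *convergence control*, the property that a vanishing discrepancy forces weak convergence to the target.

To avoid differentiating the target $p$, Fisher and Oates (2023) built a kernel discrepancy from the operator of Han and Liu (2018), which differentiates an auxiliary density $q$ instead. Their main result, Theorem 2, gives convergence control for inverse multi-quadric kernels of exponent $\beta\in(0,1)$. It assumes that $q$ is distantly dissipative with Lipschitz score, that $p$ is continuous, and that $\inf q/p>0$. Both densities must then have Gaussian or lighter tails, and $q$ must dominate $p$, although $q$ is chosen with little knowledge of $p$. Their Proposition 4 shows that some condition is needed, but does not identify it.

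The present paper identifies the condition. It depends on the geometry of the regions where $p/q$ is large, so it cannot be expressed as a growth rate. The analysis covers every $\beta>0$, discontinuous targets, and auxiliary densities with polynomial tails, for which the canonical discrepancy does not control convergence. It is also shown that the assumption $\inf q/p>0$ can be replaced by a Gaussian envelope on $p$ alone, once the discrepancy is multiplied by the largest observed value of $p/q$.

**Outline.** Section 2 states the criteria. Section 3 turns them into a series test and guidance on the choice of $q$. Section 4 treats Stein importance sampling and moments, and Section 5 lists what remains open. Proofs are deferred to Appendix A.

## 2 Methods

The objects of study are defined in Section 2.1, and the main results follow in Sections 2.2 and 2.3.

**Analytic notation.** Write $|x|$ for the Euclidean norm, $\langle x\rangle=1+|x|$ and $B_r=\{|x|\le r\}$. The relations $\lesssim$ and $\asymp$ hide positive constants. A kernel $K$ has reproducing kernel Hilbert space $\mathcal H(K)$. Throughout, $\mathcal H=\mathcal H(k)$, where
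$$k(x,y)=k_\beta(x,y)=(\sigma^2+|x-y|^2)^{-\beta},\qquad \sigma>0,\ \beta>0 .$$

**Probabilistic notation.** The target is a Borel probability density $p:\mathbb R^d\to(0,\infty)$, defined at every point. The auxiliary density $q$ is positive and continuously differentiable. Set $s=\nabla\log q$ and $\rho=p/q$. Densities are identified with their distributions, $\delta(x)$ is a point mass, and $\overset{d}{\to}$ denotes weak convergence. "Almost everywhere" (a.e.) refers to Lebesgue measure.

### 2.1 Discrepancy and Capacity

**Definition 1** (Gradient-Free Kernel Stein Discrepancy; Fisher and Oates, 2023). A distribution $\pi$ is *admissible* if $\int(1+|s|)(q/p)\,d\pi<\infty$, and then
$$\mathrm D_{p,q}(\pi)=\sup\Big\{\int\frac qp\,(\nabla\cdot h+s\cdot h)\,d\pi:\ \|h\|_{\mathcal H^d}\le1\Big\}.$$
We say that $\mathrm D_{p,q}$ *controls convergence* if $\mathrm D_{p,q}(\pi_n)\to0$ implies $\pi_n\overset{d}{\to}p$ for all admissible sequences.

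Finitely supported distributions are admissible, as are those satisfying the moment assumptions of Fisher and Oates's Theorem 2.

**Definition 2** (Auxiliary Densities). For $\alpha\ge0$, the class $\mathcal Q_\alpha$ consists of those $q$ for which
$$|s(x)|\lesssim\langle x\rangle^{\alpha-1},\qquad \liminf_{|x|\to\infty}\frac{-x\cdot s(x)-d}{|x|^\alpha}>0 .$$
For $q\in\mathcal Q_\alpha$, set
$$w(x)=\langle x\rangle^{\alpha-1},\qquad f(x)=\frac{\rho(x)}{w(x)}=\langle x\rangle^{1-\alpha}\frac{p(x)}{q(x)} .$$

Every distantly dissipative density with Lipschitz score lies in $\mathcal Q_2$. For $\alpha>0$, the density proportional to $\exp\{-(1+|x|^2)^{\alpha/2}\}$ lies in $\mathcal Q_\alpha$. Every multivariate Student-$t$ density lies in $\mathcal Q_0$.

**Definition 3** (Capacity). For $A\subset\mathbb R^d$, let $\operatorname{cap}_\beta(A)$ be the supremum of $(\iint k_\beta\,d\nu\,d\nu)^{-1}$ over finitely supported distributions $\nu$ on $A$, with $\operatorname{cap}_\beta(\emptyset)=0$. For $\psi:\mathbb R^d\to[0,\infty)$, let
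$$\mathcal C_\beta(\psi)=\int_0^\infty t\,\operatorname{cap}_\beta(\{\psi>t\})\,dt .$$

Capacity enters through the next estimate. It shows that, far from the origin, the signed terms in the discrepancy cannot cancel.

**Proposition 1** (Tail Energy). *Let $q\in\mathcal Q_\alpha$ with $\alpha\ge0$. There is an $R_0\ge1$ such that every admissible $\pi$ with $\pi(B_{R_0})=0$ satisfies*
$$\mathrm D_{p,q}(\pi)^2\gtrsim\iint\frac{k(x,y)}{f(x)f(y)}\,d\pi(x)\,d\pi(y).$$
*If $\alpha\ge1$, the reverse inequality also holds. Neither $R_0$ nor the constants depend on $p$ or $\pi$.*

### 2.2 Characterisation of Convergence Control

**Theorem 1** (Exact Criterion). *Let $q\in\mathcal Q_\alpha$ with $\alpha\ge1$, and let $\beta>0$. Then $\mathrm D_{p,q}$ controls convergence if and only if $p$ is a.e. continuous and*
$$\mathcal C_\beta(f)=\int_0^\infty t\,\operatorname{cap}_\beta\Big(\Big\{x:\frac{p(x)}{q(x)}>t\,\langle x\rangle^{\alpha-1}\Big\}\Big)\,dt<\infty. \tag{1}$$

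The theorem of Fisher and Oates is contained in the case where $\alpha=2$, $\beta<1$ and $p/q$ is bounded; (1) then follows from Proposition 2 below. When (1) fails, the proof produces a finitely supported counterexample, so assuming that each $\pi_n$ has further finite moments would not help.

For $\alpha<1$ the score decays at infinity, and the divergence term in the Stein operator contributes to the criterion.

**Theorem 2** (Heavy-Tailed $q$). *Let $q\in\mathcal Q_\alpha$ with $0\le\alpha<1$, and let $\beta>0$. Then $\mathrm D_{p,q}$ controls convergence if and only if $p$ is a.e. continuous and*
$$p/q\le\nabla\cdot h+wg\ \text{ on }\mathbb R^d,\qquad\text{for some }h\in\mathcal H^d,\ g\in\mathcal H. \tag{2}$$
*Condition (1) implies (2). If $d\ge2\beta+2$, then (2) holds if and only if there is a set $A$ with*
$$\mathcal C_{\beta'}(1_A\,p/q)+\mathcal C_\beta(1_{A^c}f)<\infty, \tag{3}$$
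*where $\beta'=\beta+1$ if $d>2\beta+2$, and $\beta'=\beta+2$ if $d=2\beta+2$.*

**Remark 1** (Related Work). Fisher and Oates reweight $\pi$ by $q/p$ and then apply Theorem 8 of Gorham and Mackey (2017) to the canonical discrepancy for $q$. Barp et al. (2024) weakened the assumptions of the latter theorem. Inserting their result into the reduction enlarges the class of $q$ but retains the bound on $p/q$. It cannot reach Student-$t$ densities, for which Barp et al. show that the canonical discrepancy fails. One may also view $q/p$ as a tilting of the kernel. The sufficient conditions for tilted kernels in Huggins and Mackey (2018), Barp et al. (2024) and Kanagawa et al. (2022) concern differentiable targets and tilts. The last of these works controls moments and allows heavy tails, using the score of $p$. Here the tilt is an arbitrary Borel function, and the conditions are necessary as well as sufficient.

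**Remark 2** (Borrowed Ideas). The proofs use the reweighting of Fisher and Oates, radial test fields as in Gorham and Mackey (2017), and the distributional view of separation in Barp et al. (2024). The passage between energy and capacity is a form of the capacitary strong-type inequality of Maz'ya and of Hansson (1979); see Chapter 7 of Adams and Hedberg (1996). The version needed is proved in the appendix.

### 2.3 Control Without Comparing Tails

Every non-empty set has capacity at least $\sigma^{2\beta}$, so (1) forces $f$ to be bounded. Control therefore fails if, for example, $p$ and $q$ are Gaussian and $q$ is narrower in some direction. This can be repaired. Let $M(\pi)$ be the essential supremum of $p/q$ under $\pi$.

**Theorem 3** (Rescaled Discrepancy). *Let $q\in\mathcal Q_2$ have Lipschitz score, and let $\beta\in(0,1)$. Let $p$ be a.e. continuous, with $p(x)\lesssim e^{-c|x|^2}$ for some $c>0$. For admissible $\pi_n$ with $M(\pi_n)<\infty$,*
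$$M(\pi_n)\,\mathrm D_{p,q}(\pi_n)\to0\quad\Longrightarrow\quad\pi_n\overset{d}{\to}p .$$

The constant $c$ need bear no relation to $q$. Theorem 3 also contains the theorem of Fisher and Oates, because their assumptions bound $M$ and give $p$ a Gaussian envelope. For a weighted sample, $M(\pi)$ is the largest of the ratios already computed. The product $M(\pi)\mathrm D_{p,q}(\pi)$ does not depend on the normalising constant of $p$.

**Remark 3.** No smaller power of $M$ suffices. As in Proposition 4 of Fisher and Oates, take $p=\mathcal N(0,2I)$, $q=\mathcal N(0,I)$ and $\pi_n=\delta(ne_1)$. Then $M(\pi_n)^\theta\,\mathrm D_{p,q}(\pi_n)\asymp ne^{-(1-\theta)n^2/4}\to0$ for each $\theta<1$.

## 3 Implementation Detail

The criteria can often be checked by summing a series. For $j\ge0$, define
$$A_j=\{2^j\le\langle x\rangle<2^{j+1}\},\qquad \Lambda_j=\begin{cases}2^{2\beta j},&2\beta<d,\\ 2^{dj}/(1+j),&2\beta=d,\\ 2^{dj},&2\beta>d.\end{cases}$$

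**Proposition 2** (Series Test). *Let $q\in\mathcal Q_\alpha$ with $\alpha\ge0$, and let $p$ be a.e. continuous. If $\sum_j\Lambda_j\sup_{A_j}f^2<\infty$, then (1) holds and $\mathrm D_{p,q}$ controls convergence. If $\sum_j\Lambda_j\inf_{A_j}f^2=\infty$, then it does not control convergence.*

The test is exact, in every dimension, whenever $p/q$ varies by at most a fixed factor on each shell.

### 3.1 Choice of $q$

Three examples show the range of the results.

- **Gaussian $q$, regular ratio.** Let $2\beta<d$ and $p/q\asymp\langle x\rangle^{1-\beta}\log^{-\theta}(1+\langle x\rangle)$. Control holds if and only if $\theta>1/2$.
- **Gaussian $q$, sparse ratio.** Let $\beta<1$ and
$$p/q\asymp1+\sum_{j\ge3}2^jj^{-\theta}\,1\{|x-3\cdot2^{j-1}e_1|\le1\}.$$
Control holds if and only if $\theta>1/2$. The ratio reaches order $|x|/\log^\theta|x|$, which would destroy control if it were attained throughout each shell. Thus no condition on the radial envelope of $p/q$ can be exact.
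- **Student-$t$ $q$.** Let $q$ have $\tau_q>0$ degrees of freedom, and let $p\lesssim\langle x\rangle^{-d-\tau_p}$. Control holds if
$$\tau_p>\tau_q+1+\min(\beta,d/2). \tag{4}$$
When $p\asymp\langle x\rangle^{-d-\tau_p}$, condition (4) is also necessary.

In each example $p$ is assumed a.e. continuous. By the last one, a single Cauchy density $q$ gives control for every such target that decays faster than all powers.

### 3.2 Choice of $\sigma$ and $\beta$

Changing $\sigma$ alters capacities by a bounded factor, so it has no effect on (1). Decreasing $\beta$ preserves (1), and can make it hold where it previously failed.

### 3.3 A Failure Mode of the Laplace Approximation

Consider logistic regression with a Gaussian prior and a non-zero design matrix. The log-likelihood is bounded below by $-C\langle x\rangle$, while its negative Hessian at the posterior mode is positive semi-definite and non-zero. If $q$ is the Laplace approximation, then $\log(p/q)$ grows quadratically in some direction. By Theorem 1, $\mathrm D_{p,q}$ fails to control convergence for every such data set. Theorem 3 nevertheless applies.

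**Recommendations.** With a Gaussian $q$, report the rescaled discrepancy. If $p$ may lack a Gaussian envelope, a Student-$t$ density satisfying (4) gives control without rescaling. This advice concerns control only. Fisher and Oates observed that a heavy-tailed $q$ can impair the *detection* of convergence.

## 4 Applications

### 4.1 Gradient-Free Stein Importance Sampling

Stein importance sampling (Liu and Lee, 2017) reweights a sample so as to minimise a discrepancy. Theorem 3 of Fisher and Oates proves consistency of the gradient-free version under hypotheses that include $\inf q/p>0$. The next result gives consistency of the same algorithm, including in cases where $\mathrm D_{p,q}$ does not control convergence.

**Theorem 4** (Consistency). *Let $x_1,x_2,\dots$ be independent samples from $q$, and let $\pi_n$ minimise $\mathrm D_{p,q}$ among distributions on $\{x_1,\dots,x_n\}$. Then $\pi_n\overset{d}{\to}p$ almost surely in either of the following cases:*

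*(a) $q\in\mathcal Q_\alpha$ for some $\alpha\ge0$, and $\mathrm D_{p,q}$ controls convergence;*

*(b) $p$, $q$ and $\beta$ are as in Theorem 3.*

Case (b) allows any Gaussian $q$, together with any posterior formed from a Gaussian prior and a positive, a.e. continuous likelihood of at most exponential growth. It therefore covers the example in Section 3.3.

### 4.2 Posterior Moments

Capacity also determines which unbounded expectations are controlled.

**Proposition 3** (Unbounded Integrands). *Let $q\in\mathcal Q_\alpha$ with $\alpha\ge0$, suppose that $\mathrm D_{p,q}$ controls convergence, and let $\varphi\ge0$ be continuous. If $\mathcal C_\beta(\varphi f)<\infty$, then*
$$\mathrm D_{p,q}(\pi_n)\to0\quad\Longrightarrow\quad\int\varphi\,d\pi_n\to\int\varphi\,dp<\infty .$$
*For $\alpha\ge1$, this implication holds only if $\mathcal C_\beta(\varphi f)<\infty$.*

For instance, take $\varphi=|x|^m$ in the Student-$t$ example. Convergence in $m$-Wasserstein distance is controlled whenever (4) holds with $m$ added to its right-hand side.

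## 5 Conclusion

Convergence control by gradient-free kernel Stein discrepancy has been characterised for all inverse multi-quadric kernels, all positive targets and all $q\in\bigcup_{\alpha\ge0}\mathcal Q_\alpha$. A rescaling removes the need for $q$ to dominate a target with a Gaussian envelope. When $\alpha<1$ and $d<2\beta+2$, the exact criterion has been obtained only in the form (2), and a geometric description is missing. Rates of convergence and numerical performance have not been studied.

## Appendix A: Proofs

Throughout, $q\in\mathcal Q_\alpha$ with $\alpha\ge0$, so that $|s|\lesssim w\lesssim1+|s|$. Let $\mathcal M$ be the set of non-negative measures with $\int(1+w)\,d\mu<\infty$. Put $Th=\nabla\cdot h+s\cdot h$. Then $Th(x)=\langle h,\xi(x)\rangle_{\mathcal H^d}$, where
$$\xi(x)=\nabla_xk(x,\cdot)+s(x)k(x,\cdot)$$
is continuous in $x$ and has norm $\lesssim1+w(x)$. For $\mu\in\mathcal M$, let $E(\mu)=\|\int\xi\,d\mu\|_{\mathcal H^d}$. Then
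$$\mathrm D_{p,q}(\pi)=E(\pi/\rho).$$

If $\alpha>0$, integration along rays gives $q\lesssim e^{-c|x|^\alpha}$. If $\alpha=0$, then $w\le1$. In both cases $q\in\mathcal M$. For $h\in\mathcal H^d$, the field $qh$ is $C^1$ and integrable, with integrable divergence $q\,Th$. Hence $E(q)=0$.

For a kernel $L$, write $\|\mu\|_L^2=\iint L\,d\mu\,d\mu$. Define the kernels
$$G(x,y)=\nabla_x\cdot\nabla_yk(x,y)=2\beta\,\frac{d\sigma^2+(d-2\beta-2)|x-y|^2}{(\sigma^2+|x-y|^2)^{\beta+2}} \tag{5}$$
and $K(x,y)=G(x,y)+w(x)w(y)k(x,y)$. Since $k>0$, the norm $\|\cdot\|_k$ is monotone on non-negative measures, and $\|\int s(x)k(x,\cdot)\,d\mu\|_{\mathcal H^d}\le\||s|\mu\|_k$. The triangle inequality therefore gives
$$\big|E(\mu)-\|\mu\|_G\big|\lesssim\|w\mu\|_k,\qquad E(\mu)\lesssim\|\mu\|_K. \tag{6}$$
Bounding $w$ and $k$ from below on $B_r$ gives
$$\mu(B_r)\lesssim r^{1+\beta}\|w\mu\|_k\le r^{1+\beta}\|\mu\|_K,\qquad r\ge1. \tag{7}$$
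Finally, $|G|\lesssim k$, and $w\ge1$ when $\alpha\ge1$, so
$$\|\mu\|_K\asymp\|w\mu\|_k\qquad\text{if }\alpha\ge1. \tag{8}$$

### A.1 The Tail Energy Bound

The first step is to show that distinct shells interact weakly.

**Proposition 4.** *For finite non-negative measures $\nu$, we have $\|\nu\|_k^2\asymp\sum_j\|1_{A_j}\nu\|_k^2$.*

*Proof.* The lower bound holds because $k>0$. Put $\nu_j=1_{A_j}\nu$. On $A_j\times A_j$ we have $k\gtrsim2^{-2\beta j}$, so $\nu(A_j)\lesssim2^{\beta j}\|\nu_j\|_k$. If $j\ge i+2$, then $|x-y|\ge2^{j-1}$ on $A_i\times A_j$, so
$$\iint k\,d\nu_i\,d\nu_j\lesssim2^{-2\beta j}\nu(A_i)\nu(A_j)\lesssim2^{-\beta|i-j|}\|\nu_i\|_k\|\nu_j\|_k .$$
For $|i-j|\le1$, the final bound follows from Cauchy–Schwarz. Summing over $i$ and $j$ completes the proof. ∎

*Proof of Proposition 1.* The reverse inequality follows from (6) and (8). It remains to show that
$$E(\mu)\gtrsim\|w\mu\|_k\qquad\text{for }\mu\in\mathcal M\text{ with }\mu(B_{R_0})=0. \tag{9}$$
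By truncation, we may assume that $\mu$ has compact support.

*Step 1: an auxiliary kernel.* Let $u_\theta=|x|^2+|y|^2-2\theta\,x\cdot y$ and
$$\ell(x,y)=\int_0^1(\sigma^2+u_\theta)^{-\beta-1}\,d\theta .$$
Put $d\lambda(t)=t^{\beta-1}e^{-\sigma^2t}dt/\Gamma(\beta)$ on $(0,\infty)$. For a multi-index $m$, put $\phi_{m,t}(x)=((2t)^{|m|}/m!)^{1/2}x^me^{-t|x|^2}$. Since $e^{-tu_\theta}=\sum_m\theta^{|m|}\phi_{m,t}(x)\phi_{m,t}(y)$,
$$k(x,y)=\int\sum_m\phi_{m,t}(x)\phi_{m,t}(y)\,d\lambda,\qquad \ell(x,y)=\frac1\beta\int\sum_m\frac{t}{|m|+1}\phi_{m,t}(x)\phi_{m,t}(y)\,d\lambda .$$
In particular, $\ell$ is a kernel. The identity $x_i\phi_{m,t}=\sqrt{(m_i+1)/(2t)}\,\phi_{m+e_i,t}$ gives
$$2\beta\,x_iy_i\,\ell(x,y)=\int\sum_m\frac{m_i+1}{|m|+1}\phi_{m+e_i,t}(x)\phi_{m+e_i,t}(y)\,d\lambda .$$
Thus $k-2\beta x_iy_i\ell$ is positive semi-definite. If the difference $L_2-L_1$ of two kernels is positive semi-definite, then $\mathcal H(L_1)$ embeds contractively in $\mathcal H(L_2)$ (Aronszajn, 1950). Consequently
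$$\|x\,g(x)\|_{\mathcal H^d}^2\le\frac d{2\beta}\|g\|_{\mathcal H(\ell)}^2,\qquad g\in\mathcal H(\ell). \tag{10}$$

*Step 2: a test function.* Let $g(x)=\int\ell(x,y)|y|^\alpha d\mu(y)$ and $h(x)=-x\,g(x)$, and set
$$J=\|g\|_{\mathcal H(\ell)}^2=\iint|x|^\alpha|y|^\alpha\ell\,d\mu\,d\mu .$$
Choose $\kappa>0$ and $R_0\ge1$ with $-x\cdot s(x)-d\ge\kappa|x|^\alpha$ outside $B_{R_0}$. Then
$$\int Th\,d\mu\ge\kappa J-\iint|y|^\alpha\,x\cdot\nabla_x\ell\,d\mu\,d\mu .$$
We have $x\cdot\nabla_xu_\theta=u_\theta+|x|^2-|y|^2\ge|x|^2-|y|^2$. Using this and symmetrising in $x$ and $y$,
$$\int Th\,d\mu\ge\kappa J-\frac{\beta+1}2\iint(|x|^\alpha-|y|^\alpha)(|x|^2-|y|^2)\int_0^1\frac{d\theta}{(\sigma^2+u_\theta)^{\beta+2}}\,d\mu\,d\mu .$$
The subtracted term vanishes if $\alpha=0$. If $\alpha>0$ and $r\ge t\ge R_0$, then
$$(r^\alpha-t^\alpha)(r^2-t^2)\le2\max(1,\alpha)\,r^\alpha(r-t)^2\le2\max(1,\alpha)R_0^{-\alpha}\,r^\alpha t^\alpha(r-t)^2 .$$
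Since $u_\theta\ge(|x|-|y|)^2$, the subtracted term is at most $(\beta+1)\max(1,\alpha)R_0^{-\alpha}J$. After increasing $R_0$, we obtain $\int Th\,d\mu\ge\kappa J/2$ in both cases. By (10), $E(\mu)^2\gtrsim J$.

*Step 3: comparison of energies.* Let $a=\sigma^2+|x-y|^2$ and $b=\sigma^2+2|x|^2+2|y|^2\ge a$. If $1-\theta\le a/b$, then $\sigma^2+u_\theta\le2a$. Hence $\ell\ge2^{-\beta-1}k/b$. Keeping only pairs of points in a common shell gives $J\gtrsim\sum_j\|1_{A_j}w\mu\|_k^2$. Proposition 4 now yields (9). ∎

Together, (6) and (9) show that
$$E(\mu)\asymp\|\mu\|_K\qquad\text{for }\mu\in\mathcal M\text{ with }\mu(B_{R_0})=0. \tag{11}$$

### A.2 The Exact Criteria

Theorems 1 and 2 rest on four further propositions. Let $\gamma_\delta$ denote the density of $\mathcal N(0,\delta^2I)$, and let $H^{d/2}$ be the usual Sobolev space.

**Proposition 5.** *Every translate of $\gamma_1$ belongs to $\mathcal H$. For $\delta>0$, $r\ge1$ and $F\in C_c^\infty$,*
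$$\|F(\cdot/r)*\gamma_\delta\|_{\mathcal H}\le C_\delta\,r^\beta\|F\|_{H^{d/2}} .$$

*Proof.* The kernel $k$ has spectral density
$$\hat k(\zeta)=c\int_0^\infty t^{\beta-1-d/2}e^{-\sigma^2t-|\zeta|^2/(4t)}dt,$$
and the squared $\mathcal H$-norm of a Schwartz function $g$ is a constant multiple of $\int|\hat g|^2/\hat k$. For $|\zeta|\le1$, restrict the integral defining $\hat k$ to $[t_0,2t_0]$, where $t_0=r^{-2}+|\zeta|^2$. For $|\zeta|>1$, restrict it to $[\delta^{-2},2\delta^{-2}]$. In both cases
$$\hat k(\zeta)\ge c_\delta\,r^{d-2\beta}(1+r^2|\zeta|^2)^{-d/2}e^{-\delta^2|\zeta|^2}.$$
The first claim follows on taking $r=1$ and $\delta=1/2$. The second follows from the substitution $\zeta\mapsto\zeta/r$. ∎

For a kernel $L$ and a function $\psi\ge0$, define
$$[\psi]_L=\sup_\nu\frac{\int\psi\,d\nu}{\|\nu\|_L},$$
where $\nu$ ranges over non-zero, finitely supported, non-negative measures. For every kernel to which this is applied, the denominators are positive.

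**Proposition 6.** *(i) $[\psi]_L<\infty$ if and only if $\psi\le F$ for some $F\in\mathcal H(L)$. (ii) $[\psi]_{k_\beta}^2\asymp\mathcal C_\beta(\psi)$.*

*Proof.* (i) If $\psi\le F$, then $[\psi]_L\le\|F\|_{\mathcal H(L)}$. Conversely, for a finite set $S$, maximise $2\int\psi\,d\lambda-\|\lambda\|_L^2$ over non-negative measures on $S$. A maximiser exists because $\|\cdot\|_L$ has a positive minimum on the simplex. By optimality, its potential $U^\lambda=\int L(\cdot,y)\,d\lambda(y)$ satisfies $U^\lambda\ge\psi$ on $S$, with equality on the support of $\lambda$. Thus $\|\lambda\|_L^2=\int\psi\,d\lambda$, and so $\|U^\lambda\|_{\mathcal H(L)}=\|\lambda\|_L\le[\psi]_L$. The weakly compact sets
$$\{F:\|F\|_{\mathcal H(L)}\le[\psi]_L,\ F(x)\ge\psi(x)\},\qquad x\in\mathbb R^d,$$
therefore have the finite intersection property. Any common element is a majorant.

(ii) Apply the same construction with $L=k$ and $\psi=1$. It gives a measure $\lambda_S$ on $S$ of mass $\operatorname{cap}_\beta(S)$, whose potential is at least $1$ on $S$ and equals $1$ on its support. Given $x$, let $x'$ be a nearest point of that support. For $y$ in the support, $|x'-y|\le2|x-y|$, so $k(x,y)\le4^\beta k(x',y)$. Hence $U^{\lambda_S}\le4^\beta$ everywhere.

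Take finite sets $S_j\subset\{\psi>2^j\}$, $j\in\mathbb Z$, all but finitely many of them empty. Put $\lambda=\sum_j2^j\lambda_{S_j}$ and $\Sigma=\sum_j4^j\operatorname{cap}_\beta(S_j)$. Then
$$\|\lambda\|_k^2\le2\sum_{i\le j}2^{i+j}\int U^{\lambda_{S_i}}d\lambda_{S_j}\le4^{\beta+1}\Sigma .$$
Since $\Sigma\le\int\psi\,d\lambda\le[\psi]_k\|\lambda\|_k$, we get $\Sigma\le4^{\beta+1}[\psi]_k^2$. The supremum of $\Sigma$ over all choices is $\sum_j4^j\operatorname{cap}_\beta(\{\psi>2^j\})\asymp\mathcal C_\beta(\psi)$. This proves one inequality.

For the other, given $\nu$, take $S_j=\operatorname{supp}\nu\cap\{2^j<\psi\le2^{j+1}\}$. Then $\psi\le2U^\lambda$ on $\operatorname{supp}\nu$, so
$$\int\psi\,d\nu\le2\|\lambda\|_k\|\nu\|_k\lesssim\mathcal C_\beta(\psi)^{1/2}\|\nu\|_k. \qquad ∎$$

**Proposition 7.** *Let $\mu_n\in\mathcal M$ satisfy $E(\mu_n)\to0$ and $\sup_n\mu_n(B_{R_0})<\infty$. There are $c\ge0$ and a subsequence along which*
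$$\int\psi\,d\mu_n\to c\int\psi\,dq<\infty$$
*for every a.e. continuous Borel function $\psi\ge0$ with $[\psi]_K<\infty$.*

*Proof.* The triangle inequality shows that $E(1_{B_{R_0}^c}\mu_n)$ is bounded. By (7) and (9), $\mu_n(B_r)\lesssim r^{1+\beta}$ uniformly in $n$ and $r\ge1$. Pass to a subsequence converging vaguely to a measure $\mu$, which also has polynomial growth.

If $h=\gamma_1(\cdot-z)e_i$, then $h\in\mathcal H^d$, and $Th$ is continuous and decays faster than every power. Thus $\int Th\,d\mu=\lim\int Th\,d\mu_n=0$. The tempered distribution $s\mu-\nabla\mu$ therefore has zero convolution with $\gamma_1$. Since $\hat\gamma_1$ has no zeros, this distribution vanishes. By mollification, $\int Th\,d\mu=0$ for all compactly supported $C^1$ fields $h$. Taking $h=v/q$ with $v$ smooth and compactly supported gives $\int(\nabla\cdot v)\,q^{-1}d\mu=0$. So $\mu/q$ has zero gradient, and $\mu=cq$.

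For each $R$, it follows that $1_{B_R}\mu_n\to c1_{B_R}q$ weakly. Continuity of $\xi$ gives $E(1_{B_R}\mu_n)\to cE(1_{B_R}q)$. As $E(\mu_n)\to0$, the quantity $E(1_{B_R^c}\mu_n)$ has the same limit.

By Proposition 6, $\psi\le F$ for some $F\in\mathcal H(K)$. Hence $\psi$ is locally bounded, and $\int\psi\,d\nu\le\|F\|_{\mathcal H(K)}\|\nu\|_K$ for all $\nu\in\mathcal M$, including $\nu=q$. For $R\ge R_0$, (11) gives
$$\limsup_n\int_{B_R^c}\psi\,d\mu_n\lesssim c\,E(1_{B_R}q).$$
The right-hand side tends to $cE(q)=0$ as $R\to\infty$. On $B_R$ the integrals converge, because $\psi$ is bounded there and a.e. continuous. ∎

**Proposition 8.** *For every $\alpha\ge0$, $\mathrm D_{p,q}$ controls convergence if and only if $p$ is a.e. continuous and $[\rho]_K<\infty$. In that case, $\mathrm D_{p,q}(\pi_n)\to0$ implies $\int\varphi\,d\pi_n\to\int\varphi\,dp<\infty$ for every continuous $\varphi\ge0$ with $[\varphi\rho]_K<\infty$.*

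*Proof. Sufficiency.* Suppose $\mathrm D_{p,q}(\pi_n)\to0$. Put
$$m_n=\max\Big\{1,\int_{B_{R_0}}\rho^{-1}d\pi_n\Big\},\qquad\mu_n=\frac{\pi_n}{m_n\rho}.$$
From any subsequence, extract a further one using Proposition 7. The choice $\psi=\rho$ gives $1/m_n\to c$. If $c=0$, then $\mu_n(B_{R_0})=1$ eventually. This contradicts the choice $\psi=1_{B_{R_0}}$, which is permitted by (7). So $c>0$, and the choice $\psi=\varphi\rho$ gives
$$\int\varphi\,d\pi_n=m_n\int\varphi\rho\,d\mu_n\to\int\varphi\,dp<\infty .$$
The limit does not depend on the subsequence, so the whole sequence converges. All bounded continuous $\varphi\ge0$ are covered, so $\pi_n\overset{d}{\to}p$.

*Necessity of $[\rho]_K<\infty$.* Assume that control holds. If $\rho(x_n)\to\infty$ along a bounded sequence, then $\mathrm D_{p,q}(\delta(x_n))=\|\xi(x_n)\|/\rho(x_n)\to0$. Point masses cannot converge to $p$, so $\rho$ is locally bounded.

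If $[\rho]_K=\infty$, there are finitely supported $\mu_n\ge0$ with $\int\rho\,d\mu_n=1$ and $\|\mu_n\|_K\to0$. The distributions $\pi_n=\rho\mu_n$ satisfy $\mathrm D_{p,q}(\pi_n)\to0$ by (6). They also satisfy $\pi_n(B_r)\to0$ for every $r$, by (7). This contradicts control.

*Necessity of a.e. continuity.* Suppose that the discontinuities of $\rho$ have positive measure in a half-open unit cube $Q$. Then $\omega=\int_Q\operatorname{osc}\rho\,dq>0$, where $\operatorname{osc}\rho$ is the pointwise oscillation. Partition $Q$ into cubes $Q_{n,i}$ of side $2^{-n}$. We have
$$\sum_iq(Q_{n,i})\Big(\sup_{Q_{n,i}}\rho-\inf_{Q_{n,i}}\rho\Big)\ge\omega .$$
Choose $x_{n,i}^\pm\in Q_{n,i}$ such that the sums $a_n^\pm=\sum_iq(Q_{n,i})\rho(x_{n,i}^\pm)$ satisfy $a_n^+-a_n^-\ge\omega/2$. Define
$$\mu_n^\pm=1_{Q^c}q+\sum_iq(Q_{n,i})\,\delta(x_{n,i}^\pm),\qquad\pi_n^\pm=\frac{\rho\mu_n^\pm}{a_n^\pm+p(Q^c)} .$$
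Uniform continuity of $\xi$ on $Q$ gives $E(\mu_n^\pm)\to E(q)=0$. Since $p(Q^c)>0$, also $\mathrm D_{p,q}(\pi_n^\pm)\to0$. Control implies $\pi_n^\pm(Q)\to p(Q)$, and hence $a_n^\pm\to p(Q)$. This contradicts $a_n^+-a_n^-\ge\omega/2$. ∎

*Proof of Theorem 1.* By (8) and Proposition 6, $[\rho]_K^2\asymp[f]_k^2\asymp\mathcal C_\beta(f)$. Apply Proposition 8. ∎

*Proof of Theorem 2.* The space $\mathcal H(K)$ consists of the functions $\nabla\cdot h+wg$ with $h\in\mathcal H^d$ and $g\in\mathcal H$. So (2) is equivalent to $[\rho]_K<\infty$ by Proposition 6, and Proposition 8 gives the first claim. The second follows from $[\rho]_K\le[f]_k$.

If $d\ge2\beta+2$, then (5) shows that $G\asymp k_{\beta'}$ pointwise. Hence $[\rho]_K\asymp[\rho]_{K'}$, where $K'(x,y)=k_{\beta'}(x,y)+w(x)w(y)k(x,y)$. Condition (3) makes this finite, because
$$[\rho]_{K'}\le[1_A\rho]_{k_{\beta'}}+[1_{A^c}f]_k .$$
Conversely, if $[\rho]_{K'}<\infty$, then $\rho\le g_1+wg_2$ with $g_1\in\mathcal H(k_{\beta'})$ and $g_2\in\mathcal H$. Put $A=\{g_1\ge wg_2\}$. Then $\rho\le2g_1$ on $A$, and $f\le2g_2$ on $A^c$. Restricting a non-negative measure to a set does not increase either energy. So $[1_A\rho]_{k_{\beta'}}\le2\|g_1\|$ and $[1_{A^c}f]_k\le2\|g_2\|$, and Proposition 6 gives (3). ∎

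*Proof of Proposition 2.* Let $X$ and $Y$ be independent with common law $\nu$ on $A_j$. Partitioning into cubes of diameter $t$ and applying Cauchy–Schwarz gives
$$\mathbb P(|X-Y|\le t)\gtrsim\min\{1,(2^{-j}t)^d\}.$$
The reverse inequality holds when $\nu$ is uniform. Integrating against $-\frac d{dt}(\sigma^2+t^2)^{-\beta}$ yields
$$\|\nu\|_k^2\gtrsim2^{-jd}\int_0^{2^j}\frac{t^{d-1}\,dt}{(\sigma^2+t^2)^\beta}\asymp\Lambda_j^{-1}, \tag{12}$$
again with the reverse inequality for uniform $\nu$. Proposition 4 and $\ell^2$ duality give
$$[\psi]_k^2\asymp\sum_j[1_{A_j}\psi]_k^2 . \tag{13}$$
Hence $\mathcal C_\beta(f)\lesssim\sum_j\Lambda_j\sup_{A_j}f^2$, which proves the first claim.

For the second, put $f_j=\inf_{A_j}f$. Choose smooth probability densities $\psi_j$, compactly supported in $A_j$, with $\psi_j\lesssim2^{-jd}$ and $|\nabla\psi_j|\lesssim2^{-j(d+1)}$. Choose $N_n$ such that $\Sigma_n=\sum_{j=n}^{N_n}\Lambda_jf_j^2\ge n$. Let $\mu_n$ have density
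$$u=\sum_{j=n}^{N_n}\Lambda_jf_j\,2^{j(1-\alpha)}\psi_j .$$
Integration by parts gives $\int\xi\,d\mu_n=\int k(x,\cdot)(su-\nabla u)(x)\,dx$. Since $\alpha\ge0$,
$$|su-\nabla u|\lesssim\sum_{j=n}^{N_n}\Lambda_jf_j\,2^{-jd}1_{A_j}.$$
Proposition 4 and the uniform case of (12) give $E(\mu_n)^2\lesssim\Sigma_n$. Also $\Sigma_n\lesssim\int\rho\,d\mu_n<\infty$. The distributions $\pi_n\propto\rho\mu_n$ escape to infinity, yet $\mathrm D_{p,q}(\pi_n)\lesssim\Sigma_n^{-1/2}\to0$. ∎

The sparse example of Section 3.1 also follows from (13). Its $j$th ball lies in $A_j$ and has capacity of order one, so the balls contribute $\sum_jj^{-2\theta}$. The remaining part $1/\langle x\rangle$ of $f$ has finite $[\cdot]_k$, because $\beta<1$.

*Proof of Proposition 3.* Since $[\varphi\rho]_K\le[\varphi f]_k$, sufficiency follows from Propositions 6 and 8.

Suppose that $\alpha\ge1$ and $\mathcal C_\beta(\varphi f)=\infty$. By (8), there are finitely supported $\mu_n\ge0$ with $\int\varphi\rho\,d\mu_n=1$ and $\|\mu_n\|_K\to0$. Then $t_n=\int\rho\,d\mu_n\le[\rho]_K\|\mu_n\|_K\to0$. The distributions $\pi_n=(p+\rho\mu_n)/(1+t_n)$ satisfy $\mathrm D_{p,q}(\pi_n)\to0$, while $\int\varphi\,d\pi_n\to\int\varphi\,dp+1$. So the implication fails. ∎

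### A.3 Rescaling and Importance Sampling

Theorem 3 follows from a tail bound that is linear in the discrepancy. Write $V=-\log q$.

**Proposition 9.** *Let $q\in\mathcal Q_2$ have Lipschitz score, and let $\beta\in(0,1)$. For each $b\in(0,1)$ there is a constant $C_b$ such that*
$$\mu(V>v)\le C_b\big\{e^{-bv}\mu(\mathbb R^d)+E(\mu)\big\}\qquad\text{for all }\mu\in\mathcal M,\ v\in\mathbb R .$$

*Proof.* Since $b$ is arbitrary, it suffices to obtain the exponent $b^4$. The assumptions give
$$x\cdot\nabla V\ge c|x|^2-C,\qquad|\nabla V|\le C\langle x\rangle,\qquad c|x|^2-C\le V\le C\langle x\rangle^2 .$$
Let $\epsilon,\delta\in(0,1)$ and $r\ge1/\epsilon$. The constants $c,C>0$ never depend on $r$. They do not depend on $\delta$ or $\epsilon$ until that parameter has been fixed.

*Step 1: a test function.* Let $W$ be the convolution of $V$ with a smooth even mollifier of radius $\epsilon r$. As $\nabla V$ is Lipschitz,
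$$|W-V|\le C\epsilon^2r^2,\qquad|\nabla W-\nabla V|\le C\epsilon r,\qquad|\partial^mW|\le C_m(\epsilon r)^{2-|m|}\quad(|m|\ge2). \tag{14}$$
Fix a smooth probability density $\eta$ supported in $[b,1]$, and set
$$\chi(v)=\int\eta(t)\min\{e^{br^2(v-t)},1\}\,dt .$$
Then $0<\chi\le1$ and $\chi=1$ on $[1,\infty)$. Moreover $0\le\chi'\le br^2\chi$ and $\chi(v)\le e^{br^2(v-b)}$. Each derivative of $\chi$ is bounded uniformly in $r$, as is seen by placing the derivatives on $\eta$. Define
$$g(z)=\frac{\chi(W(z)/r^2)}{r^2+|z|^2},\qquad h=-(zg)*\gamma_\delta .$$
We have $\nabla\log g=\vartheta\nabla W-2z/(r^2+|z|^2)$ with $0\le\vartheta(z)\le b$. In particular, $|\nabla\log g|\le C(|z|+\epsilon r)$.

*Step 2: a lower bound for $Th$.* Fix $x$ and write $d\nu(z)=\gamma_\delta(x-z)g(z)\,dz$. Then
$$Th(x)=\int\big[z\cdot\nabla V(x)-d-z\cdot\nabla\log g(z)\big]\,d\nu(z).$$
The bracket is at least
$$(1-\vartheta)\,z\cdot\nabla V(z)-C|z|(|x-z|+\epsilon r)-d\ \ge\ c|z|^2-C|x-z|^2-C\epsilon^2r^2 .$$
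Gaussian integration by parts gives $\int|z-x|^2d\nu=\delta^2\int\{d+(z-x)\cdot\nabla\log g\}\,d\nu$. By Young's inequality,
$$\int|z-x|^2d\nu\le\int\big(2d\delta^2+\delta^4|\nabla\log g|^2\big)\,d\nu .$$
We can therefore fix $\delta$, independently of $\epsilon$ and $r$, so that
$$Th\ge\gamma_\delta*P,\qquad P(z)=g(z)\,(c|z|^2-C\epsilon^2r^2).$$

For sufficiently small $\epsilon$, the following three statements hold.

- Where $P<0$, we have $|z|\le C\epsilon r$, so $W\le C\epsilon^2r^2$. Hence $P\ge-Ce^{b(C\epsilon^2-b)r^2}\ge-Ce^{-b^3r^2}$ everywhere.
- Where $W\ge r^2$, we have $\chi(W/r^2)=1$ and $|z|\ge cr$, so $P\ge c$.
- If $V(x)>r^2/b$ and $|z-x|\le1$, then $W(z)\ge V(x)-C\sqrt{V(x)}-C\epsilon^2r^2\ge(1-C\epsilon)V(x)\ge r^2$.

Fix such an $\epsilon$. Combining the three statements gives
$$Th\ge c\,1\{V>r^2/b\}-Ce^{-b^3r^2}. \tag{15}$$

*Step 3: the norm of $h$.* Write $zg(z)=r^{-1}\Phi(z/r)$, where
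$$\Phi(y)=\chi(W(ry)/r^2)\,\frac y{1+|y|^2}.$$
The first factor equals $1$ for $|y|\ge C$. By (14), each of its derivatives is bounded uniformly in $r$. Hence $|\partial^m\Phi(y)|\le C_m\langle y\rangle^{-1-|m|}$. A smooth dyadic partition of unity gives $\Phi=\sum_{j\ge0}2^{-j}F_j(2^{-j}\,\cdot)$, where the $F_j$ are supported in $B_2$ and bounded in $H^{d/2}$, uniformly in $j$ and $r$. By Proposition 5, the corresponding series for $h$ converges in $\mathcal H^d$, and
$$\|h\|_{\mathcal H^d}\le C\sum_{j\ge0}(2^jr)^{\beta-1}\le C .$$
Integrating (15) against $\mu$ proves the bound, with exponent $b^4$, for $v=r^2/b\ge1/(b\epsilon^2)$. For smaller $v$ it holds after enlarging the constant. ∎

*Proof of Theorem 3.* Since $V\le C\langle x\rangle^2$, the envelope on $p$ gives
$$\rho\le C_0e^{aV}\qquad\text{for some }a\in(0,1). \tag{16}$$
Fix $b\in(a,1)$. Write $\mu_n=\pi_n/\rho$, $Z_n=\mu_n(\mathbb R^d)$ and $M_n=M(\pi_n)$. As $M_nZ_n\ge1$, we have $E(\mu_n/Z_n)\le M_nE(\mu_n)\to0$. Proposition 2, applied with target $q$, shows that $\mu_n/Z_n\overset{d}{\to}q$. Since $\rho$ is locally bounded and a.e. continuous, $\pi_n/Z_n\to p$ vaguely. In particular, $\limsup Z_n\le1$.

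By (16) and Proposition 9,
$$\begin{aligned}\pi_n(V>v)&=\int_0^{M_n}\mu_n(V>v,\ \rho>t)\,dt\\&\le C_bZ_n\int_0^\infty\min\{e^{-bv},(t/C_0)^{-b/a}\}\,dt+C_bM_nE(\mu_n).\end{aligned}$$
The last integral tends to zero as $v\to\infty$, because $b/a>1$. The final term tends to zero as $n\to\infty$. Sublevel sets of $V$ are compact, so $(\pi_n)$ is tight. Every subsequential weak limit is a probability distribution and a multiple of $p$, and so equals $p$. ∎

The final proof needs a rate close to $1/n$ for optimised simplex weights. Hayakawa (2026) obtains rates of this kind from the geometry of random convex hulls, and the argument below is a variant of that idea for the unbounded feature map $\xi$. It uses two standard facts of Vapnik–Chervonenkis (VC) theory (see Blumer et al., 1989):

- The sets $\{u<t\}$, with $t\in\mathbb R$ and $u$ in an $N$-dimensional space of Borel functions, have VC dimension at most $N+1$.
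- For such a class and $n\ge2$ independent samples, with probability at least $1-n^{-2}$, every member containing no sample has probability at most $C(N+1)\log n/n$. Here $C$ is universal.

*Proof of Theorem 4.* (a) Let $\nu_n=n^{-1}\sum_{i\le n}\delta(x_i)$. The strong law in a separable Hilbert space gives $E(\nu_n)\to E(q)=0$, and the scalar strong law gives $\int\rho\,d\nu_n\to1$. Following Fisher and Oates, compare $\pi_n$ with the distribution proportional to $\rho\nu_n$. This gives $\mathrm D_{p,q}(\pi_n)\le E(\nu_n)/\int\rho\,d\nu_n\to0$ almost surely, and control completes the proof.

(b) Now let $\nu_n$ minimise $E$ among distributions on $\{x_1,\dots,x_n\}$, and put $\Delta_n=E(\nu_n)$. With $a$ as in (16), fix $a'\in(a,1)$ and $\eta>0$ such that $\eta d<1-a'$. We first show that, almost surely,
$$\Delta_n=O\big(n^{\eta d-1}\log^{d+2}n\big). \tag{17}$$

Partition $Q_n=[-\log n,\log n]^d$ into $O(n^{\eta d}\log^dn)$ cubes of side at most $n^{-\eta}$. For each fixed order, the derivatives of functions in the unit ball of $\mathcal H^d$ are uniformly bounded. Given such a function $h$, replace it on each cube by its Taylor polynomial of degree $\lceil2/\eta\rceil$, and apply $T$ on that cube. For all large $n$, uniformly in $h$, the resulting function $u$ satisfies $|u-Th|\le1/n$ on $Q_n$. It belongs to a deterministic linear space of dimension $O(n^{\eta d}\log^dn)$.

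Suppose $\Delta_n>0$, and take $h=\Delta_n^{-1}\int\xi\,d\nu_n$. The vector $\int\xi\,d\nu_n$ is the point of least norm in the convex hull of the $\xi(x_i)$, so $Th(x_i)\ge\Delta_n$ for every $i\le n$. The set $S=\{x\in Q_n:u(x)<\Delta_n-1/n\}$ therefore contains no sample. The two facts above and the Borel–Cantelli lemma give $q(S)=O(n^{\eta d-1}\log^{d+1}n)$ almost surely. Since $|Th|\lesssim\langle x\rangle$,
$$0=\int Th\,dq\ge(\Delta_n-2/n)\,q(Q_n\setminus S)-C\,q(S)\log n-C\int_{Q_n^c}\langle x\rangle\,dq .$$
The last integral is $O(1/n)$, and $q(Q_n\setminus S)\to1$. This proves (17).

In particular, $\nu_n\overset{d}{\to}q$ by Proposition 2 with target $q$, so $\liminf\int\rho\,d\nu_n\ge1$. Comparison with the distribution proportional to $\rho\nu_n$ gives $\mathrm D_{p,q}(\pi_n)\le2\Delta_n$ eventually.

By (16), $\int\rho^{1/a'}dq<\infty$. The Borel–Cantelli lemma then gives $M(\pi_n)\le\max_{i\le n}\rho(x_i)=O(n^{a'})$ almost surely. With (17), this shows that $M(\pi_n)\mathrm D_{p,q}(\pi_n)\to0$ almost surely, and Theorem 3 applies. ∎

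## References

Adams, D. R. and Hedberg, L. I. (1996). *Function Spaces and Potential Theory*. Springer.

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68.

Barp, A., Simon-Gabriel, C.-J., Girolami, M. and Mackey, L. (2024). Targeted separation and convergence with kernel discrepancies. *Journal of Machine Learning Research*, 25.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Fisher, M. A. and Oates, C. J. (2023). Gradient-free kernel Stein discrepancy. *NeurIPS*. Numbering follows the 2022 preprint, arXiv:2207.02636.

Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. *NeurIPS*.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

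Han, J. and Liu, Q. (2018). Stein variational gradient descent without gradient. *ICML*.

Hansson, K. (1979). Imbedding theorems of Sobolev type in potential theory. *Mathematica Scandinavica*, 45.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Huggins, J. and Mackey, L. (2018). Random feature Stein discrepancies. *NeurIPS*.

Kanagawa, H., Barp, A., Gretton, A. and Mackey, L. (2022). Controlling moments with kernel Stein discrepancies. arXiv:2211.05408.

Liu, Q. and Lee, J. D. (2017). Black-box importance sampling. *AISTATS*.

Liu, Q., Lee, J. D. and Jordan, M. I. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Liu, Q., Mackey, L. and Oates, C. J. (2026). Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
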